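# FINITE SWITCHING AND CHATTERING FOR THRESHOLD PROBABILITY IN SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how often the action minimizing a threshold probability in a finite semi-Markov decision process must change as the threshold varies. We prove that finitely many switches suffice on every bounded interval for a class of sojourn laws containing the gamma, Weibull, lognormal, Pareto, uniform and deterministic laws, with their shifts, mixtures and convolutions. We also find a sharp analytic condition. For densities bounded and holomorphic in a sector $|\arg z|<\theta$, switching points can accumulate from the left if and only if $\theta<\pi/2$.

**AMS Subject Classification:** 90C40, 60K15, 45D05

**Key Words:** semi-Markov decision process, threshold probability, step policy, Fuller phenomenon, unique continuation

## 1. Introduction

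Threshold probabilities have been minimized in several decision models. White in [11] treats discounted Markov decision processes, and Ohtsubo in [7] treats undiscounted ones with a target set. Huang and Guo [4] and Sakaguchi and Ohtsubo [9] obtain optimality equations and stationary optimal policies in the semi-Markov case. Similar equations occur in the finite horizon model of Mamer [5] and the routing model of Fan et al [2].

The optimal action depends on the remaining threshold. Example 5.3 of [9], with shifted exponential sojourn times, ends with a policy that switches once. Theorem 3.2(ii) of [9] asserts that some optimal policy is always constant just to the right of each threshold. This assertion needs an additional hypothesis (Example 5.1 below). Even when it holds, it allows infinitely many switching points to increase to a finite limit, as in the control problem of Fuller [3].

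For exponential sojourn times the situation is understood. Miller in [6] proves that a finite continuous time Markov decision process has a piecewise constant optimal policy on a finite horizon. Rabe and Schewe in [8] prove this for time-bounded reachability, allowing games and instantaneous decisions, so that phase-type laws are covered. These proofs use differential equations, which can be solved in both directions from any point. A semi-Markov optimality equation has memory and cannot be solved backward in this way. We know of no corresponding theorem for gamma laws of nonintegral shape, Weibull laws or lognormal laws.

Our aim is to decide when finitely many switches suffice. In Section 3 we exclude accumulation from the left for densities holomorphic in a half-plane. The proof uses the weighted estimates of Carleman [1], with a Taylor polynomial subtracted from the kernel as in Sawyer [10]. In Section 4 we prove finite switching for the laws named in the abstract, give a necessary and sufficient condition for more general families, and treat value and policy iteration. There we borrow the local policy improvement of [6, 8]. In Section 5 we show that the half-plane cannot be replaced by any smaller sector.

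## 2. Notations and Formulation

We use the model of [9] with finitely many states and constant reward rates:

(i) The state space $S$ is finite. The target set $B$ is absorbing and reward-free, and $E=S\setminus B$.

(ii) Each action set $A(i)$ is finite and nonempty.

(iii) Under action $a$ in state $i$, the next state is $j$ with probability $p^a_{ij}$. Given $j$, the sojourn time has distribution function $G^a_{ij}$. Reward accrues at rate $r(i,a)$.

**Assumption 2.1.** For $i\in E$ we have $r(i,a)>0$ and $G^a_{ij}(0)=0$.

A *law* means a distribution function vanishing at $0$. The *reward laws* are $H^a_{ij}(w)=G^a_{ij}(w/r(i,a))$, and we put $K^a_{ij}=p^a_{ij}H^a_{ij}$.

Let $X_n$ be the $n$-th state, $Y_n$ the reward earned there, and $V=\sum_nY_n$. Put $W_0=w$ and $W_{n+1}=W_n-Y_n$. A policy chooses actions measurably from the history of $(X_n,W_n)$. A stationary policy $\{f\}^\infty$ chooses $f(X_n,W_n)$. We set
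$$F^\pi(i,w)=P^\pi_{(i,w)}(V\le w),\qquad F^*=\inf_\pi F^\pi ,$$
and call $\pi$ optimal if $F^\pi=F^*$.

We use the two convolutions
$$M*N(t)=\int N(t-s)\,M(ds),\qquad k\star l(t)=\int_0^tk(s)l(t-s)\,ds .$$
Let $\mathcal F$ be the set of Borel functions $F:E\times\mathbb R\to[0,1]$ vanishing for $w<0$, and write $F_i=F(i,\cdot)$. Define
$$(L^aF)_i=\sum_{j\in B}K^a_{ij}+\sum_{j\in E}K^a_{ij}*F_j,\qquad (UF)_i=\min_{a\in A(i)}(L^aF)_i ,$$
and $L^fF(i,w)=L^{f(i,w)}F(i,w)$. The next lemma is known in essence (cf. [4, 9]).

**Lemma 2.1.** *$F^*$ is the unique solution in $\mathcal F$ to $F=UF$. For $\pi=\{f\}^\infty$, $F^\pi$ is the unique solution to $F=L^fF$, and $\pi$ is optimal if and only if $L^fF^*=F^*$.*

*Proof.* Choose $s>0$ with $\sum_j\int e^{-sw}K^a_{ij}(dw)\le1/2$ for all $i,a$. Then $U$ and $L^f$ are contractions for the norm $\sup e^{-sw}|F(i,w)|$. Also $e^{-s(Y_0+\dots+Y_{n-1})}I_{\{X_n\in E\}}$ has expectation at most $2^{-n}$, so $V=\infty$ a.s. on the event that $B$ is never reached.

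Extend any $F\in\mathcal F$ by $I_{[0,\infty)}$ on $B$. Then $F(X_n,W_n)\to I_{\{V\le w\}}$ a.s. This bounded sequence is a submartingale under every policy if $F=UF$, and a martingale under $\{f\}^\infty$ if $F=L^fF$. Since a Borel minimizer exists, the assertions follow. □

An action $a$ is *optimal at* $(i,w)$ if $L^aF^*(i,w)=F^*(i,w)$. We call $f$ a *step rule*, and $\{f\}^\infty$ a *step policy*, if there are $0=w_0<w_1<\cdots\to\infty$ such that each $f(i,\cdot)$ is constant on $(-\infty,0)$ and on every $[w_n,w_{n+1})$. A step policy is right continuous in the sense of [9].

The model *chatters from the left* at $b$ if, in some state, no action is optimal throughout any interval $(b-\delta,b)$. A function is *left analytic* at $b$ if on some such interval it agrees with a function analytic at $b$.

A real function $k$ is a *half-plane kernel* if, for some $C,\alpha,\delta>0$, its restriction to $(0,\delta)$ has a holomorphic extension satisfying
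$$|k(z)|\le C|z|^{\alpha-1}\qquad(\operatorname{Re}z>0,\ |z|<\delta).\tag{2.1}$$
For kernels with common constants, integration along segments gives
$$|k_1\star\dots\star k_n(z)|\le (C\Gamma(\alpha))^n|z|^{n\alpha-1}/\Gamma(n\alpha).\tag{2.2}$$

Let $\mathcal H$ be the set of germs at $0$ of functions $M$ which vanish for $t<0$ and equal $M(0)+\int_0^tk$ for $t\ge0$, where $k$ is a half-plane kernel. It is a commutative algebra under $*$, with unit $\mathbf 1=I_{[0,\infty)}$. By (2.2) and the Neumann series, $M$ is invertible when $M(0)\ne0$. We need three subalgebras.

- $\mathcal O$ consists of the germs $\phi I_{[0,\infty)}$ with $\phi$ analytic at $0$.
- $\mathcal P$ consists of the series $\sum_\gamma c_\gamma t^\gamma$ which converge absolutely for some $t>0$, with real exponents $\gamma\ge0$, finitely many below any bound. It is an algebra because $t^\beta*t^\gamma$ is $t^{\beta+\gamma}$ times a constant in $(0,1]$.
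- $\mathcal C$ is generated by $\mathcal P$ and the lognormal distribution functions. Their densities $ct^{\beta-1}e^{-\nu\log^2t}$, $\nu>0$, satisfy (2.1).

From now on $\mathcal R$ denotes an algebra with $\mathcal O\subset\mathcal R\subset\mathcal H$. It is *ordered* if each member is nonnegative or nonpositive near $0$. Let $\mathcal T(\mathcal R)$ be the space of functions $F$, vanishing on $(-\infty,0)$, such that for every $b$
$$F(b+t)=\phi_b(t)+M_b(t)\quad\text{for small }|t|,\tag{2.3}$$
with $\phi_b$ analytic at $0$ and $M_b\in\mathcal R$. This space is closed under multiplication by $I_{[b,\infty)}$, and the *right germ* $F(b+\cdot)I_{[0,\infty)}$ of each member lies in $\mathcal R$.

We call the laws in $\mathcal T(\mathcal C)$ *standard*. They include the gamma, Weibull, log-logistic, lognormal, Pareto, Gompertz, phase-type, uniform and deterministic laws, with arbitrary parameters. The class is closed under scaling, right shifts, conditioning on intervals, finite mixtures and, by Lemma 4.1, convolution.

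## 3. Left Analyticity of the Optimal Value

In this section we exclude chattering from the left. For a half-plane kernel $k$ and $0<\varepsilon<\delta/2$, put
$$T_ke(x)=\int_x^\varepsilon k(y-x)e(y)\,dy,\qquad 0<x<\varepsilon .$$
Then $T_kT_l=T_{k\star l}$. Let $\mathcal B_\varepsilon$ be the space of bounded holomorphic functions on $|x|<\varepsilon$. Integrating along the segment from $x$ to $\varepsilon$, on which $\operatorname{Re}(y-x)>0$, we see that $T_k$ maps $\mathcal B_\varepsilon$ into itself.

**Lemma 3.1.** *Let $\tau\ge0$ and $\tau+\alpha=N+\sigma$, with $N$ an integer and $0<\sigma<1$. If $|e(y)|\le y^\tau$ on $(0,\varepsilon)$, there is a polynomial $P$ of degree at most $N$ such that*
$$|T_ke(x)-P(x)|\le C'x^{\tau+\alpha},\qquad0<x<\varepsilon .$$
*The constant $C'$ depends only on $C,\alpha,\sigma$, and not on $N$ or $\varepsilon$.*

*Proof.* For $x\ne y$, Cauchy's formula gives
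$$k(y-x)I_{\{x<y\}}=\frac1{2\pi\mathrm i}\oint_{|z|=y}\frac{k(y-z)}{z-x}\,dz .$$
Indeed, by (2.1) an indentation of the circle at $z=y$ contributes nothing in the limit. Substitute
$$\frac1{z-x}=\sum_{n=0}^N\frac{x^n}{z^{n+1}}+\frac{(x/z)^{N+1}}{z-x},$$
multiply by $e(y)$ and integrate over $(0,\varepsilon)$. The coefficient of $x^n$ in the integrand is $O(y^{\tau+\alpha-1-n})$, which is integrable. These terms define $P$. With $z=ye^{\mathrm i\vartheta}$ and $s=x/y$, the remainder is at most
$$\frac C{2\pi}\,x^{\tau+\alpha}\int_{-\pi}^{\pi}|1-e^{\mathrm i\vartheta}|^{\alpha-1}\int_0^\infty\frac{s^{-\sigma}}{|e^{\mathrm i\vartheta}-s|}\,ds\,d\vartheta .$$
The inner integral is $O(1+|\log|\vartheta||)$, so the double integral is finite. □

**Lemma 3.2.** *Let $b>0$. Suppose that, for every small $\varepsilon_0>0$, all functions $(L^a(F^*I_{(-\infty,b-\varepsilon_0)}))_i$ are left analytic at $b$, and that near $0$ each $K^a_{ij}$ has a density $k^a_{ij}$ which is a half-plane kernel. Then all $F^*_i$ and $(L^aF^*)_i$ are left analytic at $b$.*

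*Proof.* Take common constants in (2.1), with $\alpha\in(0,1)$ irrational. Put $v_i(x)=F^*(i,b-x)$ and $q^a_i(x)=L^aF^*(i,b-x)$. For every sufficiently small $\varepsilon$ we have, on $(0,\varepsilon)$,
$$v_i=\min_aq^a_i,\qquad q^a_i=h^a_i+\sum_{j\in E}T_{k^a_{ij}}v_j,\qquad h^a_i\in\mathcal B_\varepsilon .\tag{3.1}$$
To see this, fix a small $\varepsilon_0<\delta/2$. Then $h^a_i$ is the function in the hypothesis, evaluated at $b-x$, plus $\sum_j\int_\varepsilon^{\varepsilon_0}k^a_{ij}(y-x)v_j(y)\,dy$. This sum belongs to $\mathcal B_\varepsilon$, since $\operatorname{Re}(y-x)>y-\varepsilon$ for $|x|<\varepsilon$.

We first obtain formal expansions. Say that a function has order $\tau$ if it differs from a polynomial by $O(x^\tau)$ on $(0,\varepsilon)$. Each $v_j$ has order $0$. If all $v_j$ have order $n\alpha$, then (3.1), Lemma 3.1 and $T_k\mathcal B_\varepsilon\subset\mathcal B_\varepsilon$ show that all $q^a_i$ have order $(n+1)\alpha$. So do the $v_i$, because the minimum of finitely many polynomials equals one of them near $0+$. Thus each $q^a_i$ has an asymptotic power series at $0+$.

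Choose $f(i)$ with lexicographically least series, and let $A_0(i)$ be the set of actions with that same series. The other actions are not optimal near $0+$. Hence $d_i=q_i^{f(i)}-v_i$ satisfies, for small $\varepsilon$,
$$0\le d_i\le\max_{a\in A_0(i)}|q^a_i-q_i^{f(i)}|\quad\text{on }(0,\varepsilon).\tag{3.2}$$
The right side is *flat*, that is, $O(x^n)$ for every $n$. We claim that $d=0$.

Let $k^f$ be the matrix $(k^{f(i)}_{ij})$ and $R=\sum_{n\ge1}(k^f)^{\star n}$. By (2.2) the entries of $R$ are half-plane kernels. From $v=h^f+T_{k^f}v-d$ we get $v=(I+T_R)(h^f-d)$. Substitution in (3.1) gives
$$q^a_i-q_i^{f(i)}=\psi^a_i+\sum_jT_{l^a_{ij}}d_j,\tag{3.3}$$
where $\psi^a_i\in\mathcal B_\varepsilon$ and the $l^a_{ij}$ are half-plane kernels independent of $\varepsilon$.

Let $N\ge1$, $\tau=N+\frac12-\alpha$ and $m_N=\max_j\sup_{0<x<\varepsilon}x^{-\tau}d_j(x)$. This is finite by flatness. By Lemma 3.1, the sum in (3.3) differs from a polynomial of degree at most $N$ by at most $C_1m_Nx^{N+1/2}$, where $C_1$ is independent of $N$ and $\varepsilon$. Fix $\varepsilon$ so small that also $C_1\varepsilon^\alpha\le1/2$.

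By Cauchy's estimates and the Schwarz lemma, $\psi^a_i$ differs from its Taylor polynomial of degree $N$ by at most $C_2(N+2)(x/\varepsilon)^{N+1}$, where $C_2=\max_{i,a}\|\psi^a_i\|_\infty$. For $a\in A_0(i)$ the left side of (3.3) is flat, so the two polynomials cancel. Now (3.2) yields
$$m_N\le\tfrac12m_N+C_2(N+2)\varepsilon^{-\tau}.$$
Therefore $d_i(x)\le2C_2(N+2)(x/\varepsilon)^\tau$. Letting $N\to\infty$ proves the claim. Thus $v=(I+T_R)h^f$ has entries in $\mathcal B_\varepsilon$, and by (3.1) so does $q$. □

**Theorem 3.1.** *Suppose that every reward law has a density which is analytic on $(0,\infty)$ and is a half-plane kernel. This holds, in particular, if the densities are bounded and holomorphic in $\operatorname{Re}z>0$. Then $F^*$ is left analytic everywhere, and the model never chatters from the left.*

*Proof.* The integrals $\int_0^{b-\varepsilon_0}k^a_{ij}(w-s)F^*_j(s)\,ds$ are analytic at $w=b$, so Lemma 3.2 applies. Among finitely many functions analytic at $b$, one is least throughout a left neighborhood of $b$. □

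## 4. Optimal Step Policy and Iteration Methods

Each switch creates a singularity of $F^*$, which may affect all larger thresholds. In this section we control these singularities by an ordered algebra. We begin with four lemmas.

**Lemma 4.1.** *(i) $\mathcal T(\mathcal R)$ is closed under $*$.*

*(ii) If $\mathcal R$ is ordered, the minimum of finitely many members of $\mathcal T(\mathcal R)$ is attained by a step rule and belongs to $\mathcal T(\mathcal R)$.*

*Proof.* (i) Let $F,G\in\mathcal T(\mathcal R)$ and $b\ge0$. For each $c\in[0,b]$, use (2.3) to write
$$G(c+s)=\phi(s)+N(s),\qquad F(b-c+s)=\chi(s)+M(s),\qquad|s|<2\delta_c .$$
Take $\delta_c$ so small that $\phi,\chi$ are analytic on this interval and $M$ is analytic on $(0,2\delta_c)$. A minimal finite subcover from the intervals $(c-\delta_c,c+\delta_c)$ gives a partition of a neighborhood of $[0,b]$ into intervals $(c-p,c+q]$ with $0<p,q<\delta_c$. For small $|t|$, such an interval contributes to $G*F(b+t)$ the amount
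$$\int_{(-p,q]}\chi(t-s)\,G(c+ds)+\int_0^{p+t}M(y)\phi'(t-y)\,dy+N*M(t).$$
The first term is analytic at $t=0$. So is the second, because $M$ is analytic at $p$. The third belongs to $\mathcal R$.

(ii) At each $b$, one of the functions is least on some $(b-\delta,b)$ by analyticity, and one is least on some $[b,b+\delta)$ because $\mathcal R$ is ordered. Compactness gives a step rule. The minimum is then a locally finite sum of truncated members of $\mathcal T(\mathcal R)$. □

We call $\mathcal R$ *inverse-closed* if it contains $M^{-1}$ whenever $M\in\mathcal R$ and $M(0)\ne0$.

**Lemma 4.2.** *An ordered algebra $\mathcal R$ spanned by its nondecreasing members is contained in an ordered inverse-closed algebra.*

*Proof.* The germs $M*N^{-1}$, with $M,N\in\mathcal R$ and $N(0)=1$, form an inverse-closed subalgebra of $\mathcal H$. It suffices to show that $M\ge0$ implies $M*N^{-1}\ge0$.

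Write $\mathbf 1-N=P_1-P_2$, where $P_1,P_2\in\mathcal R$ are nondecreasing and vanish at $0$, and let $P=P_1+P_2$. The germ $M/3-P*M$ has a sign. If it is nonpositive on $[0,\delta]$ and $P(\delta)<1/3$, taking suprema gives $M=0$ there. So $P*M\le M/3$ near $0$ in either case, and
$$|M*N^{-1}-M|\le\sum_{n\ge1}P^{*n}*M\le M/2 .\qquad\square$$

**Lemma 4.3.** *Let $\mathcal R$ be ordered and inverse-closed, and let all reward laws belong to $\mathcal T(\mathcal R)$. Then each $F^*_i$ belongs to $\mathcal T(\mathcal R)$, and there is an optimal step policy.*

*Proof.* Suppose that (2.3) fails somewhere for some $F^*_i$, and let $b\ge0$ be the infimum of such points. For $c<b$ the components of $F^*I_{(-\infty,c)}$ belong to $\mathcal T(\mathcal R)$. By Lemmas 4.1(i) and 3.2, $F^*$ is left analytic at $b$; for $b=0$ this is trivial. Hence the components of $F^*I_{(-\infty,b)}$ belong to $\mathcal T(\mathcal R)$.

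The right germ $v$ of $F^*$ at $b$ therefore satisfies
$$v_i=\min_a\Big(h^a_i+\sum_{j\in E}K^a_{ij}*v_j\Big),\tag{4.1}$$
where $h^a_i\in\mathcal R$ is the right germ of $(L^a(F^*I_{(-\infty,b)}))_i$ at $b$. Since $K^a_{ij}(0)=0$, the right side of (4.1) is a contraction on a short interval. Thus the bounded solution is unique as a germ.

For $f\in\prod_{i\in E}A(i)$ let $v^f=(I-K^f)^{-1}*h^f$. The determinant of $I-K^f$ has value $1$ at $0$, so Cramer's rule gives $v^f_i\in\mathcal R$. Suppose that some germ $h^a_i+\sum_jK^a_{ij}*v^f_j-v^f_i$ is not nonnegative. Then it is nonpositive and nonzero. Changing $f(i)$ to $a$ gives $f'$ with
$$v^f-v^{f'}=\sum_{n\ge0}(K^{f'})^{*n}*\big(v^f-h^{f'}-K^{f'}*v^f\big),$$
which is nonnegative and nonzero. There are finitely many $f$, so repeated improvement ends at a solution $v^f$ to (4.1). Hence $v=v^f$.

It follows that (2.3) holds at $b$ and that $F^*$ is analytic on some $(b,b+\delta)$. This contradicts the choice of $b$. The step policy is now given by Lemmas 4.1 and 2.1. □

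**Lemma 4.4.** *The algebra $\mathcal C$ is ordered and is spanned by its nondecreasing members.*

*Proof.* Every member is a finite sum of products $P*\Lambda_1*\dots*\Lambda_n$, where $n\ge0$, $P\in\mathcal P$, and $\Lambda_k$ has density $c_kt^{\beta_k-1}e^{-\nu_k\log^2t}$. Separating the positive and negative coefficients of $P$ proves the second assertion.

Group the products by the value of $\nu=\sum\nu_k$, and let $M_\nu$ be the sum of a group. We show that a nonzero $M_\nu$ has a strict constant sign near $0+$ and satisfies
$$\log|M_\nu(t)|=-\nu\log^2t+O(\log(1/t)).\tag{4.2}$$
The nonzero group with least $\nu$ then determines the sign of the whole sum. For $\nu=0$ the leading power gives the result.

Let $n\ge1$ and $\beta=\sum\beta_k$. In the convolution integral substitute $t_k=te^{-s}\xi_k$, where $s\ge0$ and $\xi$ lies in $\Sigma=\{\xi_k>0,\ \sum\xi_k=1\}$. We obtain
$$t^\gamma*\Lambda_1*\dots*\Lambda_n=e^{-\nu\log^2t}\int_\Sigma\int_0^\infty t^{\gamma+\beta+2\nu s+Q(\xi)}(1-e^{-s})^\gamma\omega(s,\xi)\,ds\,d\xi .$$
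Here $Q(\xi)=-2\sum\nu_k\log\xi_k$, and $\omega$ is positive and analytic on $\mathbb R\times\Sigma$. Taking $t=1$ and $\gamma=0$ shows that $\omega$ has mass at most $1$ on $s\ge0$.

Let $\Phi_\gamma(y)$ be the integral of $(1-e^{-s})^\gamma\omega$ over the part where the exponent of $t$ is at most $y$. For $t<1$ the double integral equals $\log(1/t)\int t^y\Phi_\gamma(y)\,dy$. The function $\Phi_\gamma$ vanishes up to $y_0=\gamma+\beta+\min Q$. Integrating in $s$, we get
$$\Phi_\gamma(y_0+z^2)=\int_\Sigma(z^2-\varrho^2)_+^{\gamma+1}\,\Omega(z^2,\xi)\,d\xi,\qquad\varrho=\sqrt{Q(\xi)-\min Q},$$
with $\Omega$ analytic.

If $n=1$, $\Sigma$ is a point. If $n\ge2$, $Q$ has positive definite Hessian and tends to infinity at the boundary. In polar coordinates about its minimizer, $\varrho$ is therefore analytic, with positive radial derivative and range $[0,\infty)$. Take it as the radial coordinate and put $\varrho=zu$, $0\le u\le1$. In both cases $\Phi_\gamma(y_0+z^2)$ is $z^{2\gamma+2}$ times a function analytic on $[0,\infty)$. Thus $\Phi_\gamma$ is continuous and all its right germs lie in $\mathcal P$.

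Summing over $\gamma$ and over the group gives, for small $t$,
$$M_\nu(t)=e^{-\nu\log^2t}\log(1/t)\int t^y\Phi(y)\,dy ,$$
where $\Phi$ is a locally finite linear combination of such functions. It vanishes on a left half-line, and grows at most exponentially because the series converge absolutely.

If $\Phi\ne0$, let $y_1$ be the left end of its support. The right germ there is a nonzero member of $\mathcal P$, so $\Phi$ has a strict sign on some $(y_1,y_1+\eta)$. This interval contributes to the integral an amount whose modulus lies between positive multiples of $t^{y_1+\eta/2}$ and $t^{y_1}$. The rest contributes $O(t^{y_1+\eta})$. This gives the constant sign and (4.2). □

We can now state the main theorem.

**Theorem 4.1.** *If all sojourn laws are standard, there is an optimal step policy. Moreover, each $F^*(i,\cdot)$ is analytic outside a set having finitely many points in every bounded interval.*

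*Proof.* The reward laws are standard too. Apply Lemmas 4.4, 4.2 and 4.3. By (2.3), every point has a punctured neighborhood on which $F^*$ is analytic. □

We next give an exact criterion. Two laws $G,H$ *cross finitely often* if each bounded interval splits into finitely many intervals on each of which $G\le H$ or $G\ge H$.

**Theorem 4.2.** *Let $\mathcal L\subset\mathcal T(\mathcal H)$ be a family of laws containing all laws in $\mathcal T(\mathcal O)$ and closed under finite mixtures, convolution and conditioning on half-lines $(b,\infty)$. The following are equivalent:*

*(i) Every model with reward laws in $\mathcal L$ has an optimal step policy.*

*(ii) Any two members of $\mathcal L$ cross finitely often.*

*Proof.* A model with two actions leading directly to $B$ shows that (i) implies (ii).

Assume (ii). Let $\mathcal V$ be the linear span of $\mathcal L$, and let $\mathcal R$ be the set of all right germs of its members. The space $\mathcal V$ is closed under convolution, right shifts and multiplication by $I_{[b,\infty)}$. Hence two members of $\mathcal R$ can be represented at a common $b>0$ by functions vanishing to the left of $b$. Their sum is represented at $b$ and their product at $2b$. So $\mathcal R$ is a subalgebra of $\mathcal H$, spanned by nondecreasing members.

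An analytic germ is a difference of two positive increasing analytic germs, and each of these is a multiple of a right germ of a law in $\mathcal T(\mathcal O)$. Thus $\mathcal O\subset\mathcal R$ and $\mathcal L\subset\mathcal T(\mathcal R)$.

Finally, a member of $\mathcal V$ has the form $cG-c'H$ with $G,H\in\mathcal L$ and $c,c'\ge0$. Adding a multiple of a point mass beyond $b$, we may take $c=c'$ without changing the germ at $b$. By (ii), $\mathcal R$ is ordered, and Lemmas 4.2 and 4.3 give (i). □

The value iteration of [9] is $F_0=I_{[0,\infty)}$, $F_{n+1}=UF_n$. Its policy iteration passes from $\pi_n=\{f_n\}^\infty$ to a rule $f_{n+1}$ satisfying $L^{f_{n+1}}F^{\pi_n}=UF^{\pi_n}$.

**Corollary 4.1.** *For standard sojourn laws, each minimum in the value iteration is attained by a step rule. If $f_0$ is a step rule, every $f_n$ can be chosen to be one.*

*Proof.* Let $\mathcal R\supset\mathcal C$ be ordered and inverse-closed. The first assertion follows from Lemma 4.1.

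For a step policy $\pi=\{f\}^\infty$, $F^\pi$ solves the optimality equation with $A(i)$ replaced by $\{f(i,w)\}$. The proofs of Lemmas 3.2 and 4.3 use that equation only on short intervals $(b-\delta,b)$ and $[b,b+\delta)$, on each of which this set is constant. Hence $F^\pi_i\in\mathcal T(\mathcal R)$, and Lemma 4.1 supplies the next step rule. □

These results give no bound on the number of switches. They also leave open the inverse Gaussian laws and the beta laws with nonintegral second parameter, which do not belong to $\mathcal T(\mathcal H)$.

## 5. Examples of Chattering

We first show that Theorem 3.1 has no counterpart on the right. We then show that its half-plane is sharp.

**Example 5.1.** Let $E=\{1\}$ and $r=1$. Two actions lead directly to $B$, with sojourn laws
$$G(t)=1-e^{-t},\qquad H(t)=G(t)+\tfrac13t^2e^{-2t}\sin\log t .$$
We have $H'>0$ because $t(3+2t)e^{-t}<3$, and both densities satisfy the hypothesis of Theorem 3.1. Since $F^*_1=\min(G,H)$, the optimal action changes at every $w=e^{-n\pi}$. No optimal rule is right continuous at $0$. Thus the right continuity asserted in Lemma 3.2 and Theorem 3.2(ii) of [9] can fail, although a stationary optimal policy exists.

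For the second example we need an oscillating solution of a scalar equation. Let $S_\theta=\{z\ne0:|\arg z|<\theta\}$.

**Lemma 5.1.** *Let $0<\theta<\pi/2$ and $\mu>0$. There are $b,c>0$, real functions $k,g$ on $[0,\infty)$, and a continuous function $\Delta$ on $[0,b)$ such that:*

*(i) $k$ and $g'$ are bounded and holomorphic in $S_\theta$, with $|k(t)|,|g'(t)|\le\mu e^{-2t}$ for $t>0$, and $g(0)=g(\infty)=0$;*

*(ii) $\Delta=g+k\star|\Delta|$ on $[0,b)$;*

*(iii) $(-1)^n\Delta(b-c/(n\pi))>0$ for all large $n$.*

*Proof.* Choose $c>0$ with $\arctan(2c)<\pi/2-\theta$. For $x>0$ put
$$Z(x)=x^{-1/2}e^{-1/x},\qquad D(x)=Z(x)\cos(c/x).$$
We shall construct a kernel which recovers $D$, up to a small error, from the second harmonic of $|D|$.

*Laplace transforms.* A hat denotes the Laplace transform. For $\operatorname{Re}z,\operatorname{Re}\lambda>0$,
$$\int_0^\infty x^{-1/2}e^{-z/x-\lambda x}\,dx=\sqrt{\pi/\lambda}\;e^{-2\sqrt{z\lambda}} .$$
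Let $\psi(\beta,\gamma)=\operatorname{Re}\sqrt{(1+\mathrm i\beta)(1+\mathrm i\gamma)}$. Then
$$2\psi^2=\sqrt{(1+\beta^2)(1+\gamma^2)}+1-\beta\gamma .$$
So $\psi\ge1$, with equality exactly when $\beta=\gamma$. If one argument is fixed, $\psi$ grows like the square root of the modulus of the other. Taking $z=1\pm\mathrm ic$, we find $\kappa>0$ such that
$$|\hat D(\tau(1+\mathrm i\beta))|\le\hat Z(\tau)e^{-\kappa\sqrt{\tau|\beta|}}\qquad(\tau>0,\ |\beta|\ge2c).\tag{5.1}$$

Next, $|\cos u|=\sum_m a_me^{2\mathrm imu}$, with $\sum|a_m|<\infty$ and $a_{\pm1}=2/(3\pi)$. The numbers $\psi(2c,2mc)$, $m\ne1$, are bounded away from $1$. Hence, as $\tau\to\infty$,
$$\big|\widehat{|D|}(\tau(1\pm2\mathrm ic))\big|\big/\hat Z(\tau)\longrightarrow a_1(1+4c^2)^{-1/4}=:3\eta .\tag{5.2}$$

*The fixed point.* Let $\varepsilon>0$ be small. Constants denoted by $C$ are independent of $\varepsilon$. Let $\mathcal X$ be the complete metric space of real continuous functions $e$ on $(0,\varepsilon]$ with $\|e\|=\sup|e|/Z\le\eta$. Extend $e$ by zero and put $d_e=|D+e|$.

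Let $\Gamma_1$ consist of the two rays $\{\tau(1\pm2\mathrm ic):\tau\ge\varepsilon^{-2}\}$, and let $\Gamma_0$ be the vertical segment joining them. Orient $\Gamma=\Gamma_0\cup\Gamma_1$ upward. By (5.2), $|\hat d_e(\lambda)|\ge\eta\hat Z(\operatorname{Re}\lambda)$ on $\Gamma_1$. By (5.1), the quotient $\rho_e=\hat D/\hat d_e$ satisfies on $\Gamma_1$
$$|\rho_e|\le\eta^{-1}e^{-\kappa\sqrt{2c\tau}},\qquad|\rho_e-\rho_{\tilde e}|\le\eta^{-2}e^{-\kappa\sqrt{2c\tau}}\|e-\tilde e\|,\tag{5.3}$$
where $\tau=\operatorname{Re}\lambda$. Define
$$k_e(t)=\frac1{2\pi\mathrm i}\int_{\Gamma_1}e^{-\lambda t}\rho_e(\lambda)\,d\lambda,\qquad h(x)=\frac1{2\pi\mathrm i}\int_{\Gamma_0}e^{\lambda x}\hat D(\lambda)\,d\lambda .$$
Both are real for real arguments, by symmetry. For $0<x\le\varepsilon$ set
$$\Psi e(x)=h(x)+\int_x^\infty k_e(y-x)d_e(y)\,dy-D(x).$$

To estimate $\Psi$, fix $x$, put $\tau_x=x^{-2}$, and define
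$$J_\lambda d=\begin{cases}\ \ \int_x^\infty e^{\lambda(x-y)}d(y)\,dy&\text{if }\operatorname{Re}\lambda\ge\tau_x,\\[2pt]-\int_0^xe^{\lambda(x-y)}d(y)\,dy&\text{if }\operatorname{Re}\lambda<\tau_x .\end{cases}$$
In both cases $|e^{\lambda(x-y)}|\le e^{\tau_x(x-y)}$ on the range of integration. Thus
$$|J_\lambda d|\le e^{\tau_xx}\hat Z(\tau_x)\|d\|=\sqrt\pi\,x^{3/2}Z(x)\|d\|.\tag{5.4}$$
In the second case the integral over $(x,\infty)$ equals $e^{\lambda x}\hat d(\lambda)+J_\lambda d$. Since $\rho_e\hat d_e=\hat D$, Fubini's theorem gives
$$\Psi e(x)=\Big[\frac1{2\pi\mathrm i}\int_{\Gamma\cap\{\operatorname{Re}\lambda\le\tau_x\}}e^{\lambda x}\hat D\,d\lambda-D(x)\Big]+\frac1{2\pi\mathrm i}\int_{\Gamma_1}\rho_e\,J_\lambda d_e\,d\lambda .$$

Deform the first path into the vertical segment with endpoints $\tau_x(1\pm2\mathrm ic)$. By Laplace inversion, the bracket is minus the corresponding integral over the rest of the line $\operatorname{Re}\lambda=\tau_x$. By (5.1) its modulus is at most $Cx^{3/2}Z(x)$. It does not depend on $e$. Now (5.3), (5.4) and $|d_e-d_{\tilde e}|\le|e-\tilde e|$ give
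$$\|\Psi e\|\le C\varepsilon^{3/2},\qquad\|\Psi e-\Psi\tilde e\|\le C\varepsilon^{3/2}\|e-\tilde e\| .$$
For small $\varepsilon$, $\Psi$ therefore has a fixed point $e\in\mathcal X$. With $k=k_e$ and $\varphi=D+e$, we have
$$\varphi(x)=h(x)+\int_x^\infty k(y-x)|\varphi(y)|\,dy,\qquad0<x\le\varepsilon .\tag{5.5}$$

*Conclusion.* Since $\eta<1$, $\varphi(c/(n\pi))$ has sign $(-1)^n$. Choose a zero $b\in(0,\varepsilon)$ of $\varphi$ and put
$$\Delta(w)=\varphi(b-w),\qquad g(w)=h(b-w)+\int_b^\infty k(y-b+w)|\varphi(y)|\,dy .$$
Then (iii) holds, and (5.5) gives (ii) and $g(0)=0$.

By (5.3), each of $k,g,g'$ is the integral of $e^{-\lambda t}$ against a finite complex measure on $\Gamma$. So each is bounded and holomorphic in $S_\theta$, and is $O(e^{-t/\varepsilon^2})$ on the positive axis. The measure for $k$ has total variation tending to $0$ with $\varepsilon$, which gives its bound in (i). Multiplying $g$ and $\Delta$ by the same small positive number gives the bound for $g'$ and preserves (ii) and (iii). □

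**Theorem 5.1.** *Let $0<\theta\le\pi$. A model whose sojourn densities are bounded and holomorphic in $S_\theta$, and which chatters from the left, exists if and only if $\theta<\pi/2$. For such $\theta$, one non-target state and two actions suffice, and the ratios of the densities to $e^{-t}$ can be made uniformly as close to $1$ on $(0,\infty)$ as desired.*

*Proof.* Theorem 3.1 excludes $\theta\ge\pi/2$. Let $\theta<\pi/2$ and take $k,g$ from Lemma 5.1 with $\mu<1/3$. Put
$$m(t)=\tfrac12e^{-t},\qquad n_1=m\star k-k,\qquad n_2=g'+m\star k .$$
Then $|n_1|,|n_2|\le3\mu m$ on $(0,\infty)$ and $\int_0^\infty(n_1+n_2)=0$. All three functions are bounded and holomorphic in $S_\theta$.

Let $S=\{1,2\}$, $B=\{2\}$, $A(1)=\{+,-\}$ and $r(1,\pm)=1$. Give $K^\pm_{1j}$ the density $m\pm n_j$. For each action the two densities are positive and have total mass $1$. The ratios of the resulting sojourn densities to $e^{-t}$ tend uniformly to $1$ as $\mu\to0$.

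Write $u=F^*_1$, $M(w)=\int_0^wm$ and $\Delta^*=\frac12(L^+F^*-L^-F^*)_1$. The optimality equation gives
$$u=M+m\star u-|\Delta^*|,\qquad\Delta^*=g+k\star M-k\star(u-m\star u).$$
Hence $\Delta^*=g+k\star|\Delta^*|$, and Gronwall's inequality gives $\Delta^*=\Delta$ on $[0,b)$. By Lemma 5.1(iii), the only optimal action at the threshold $b-c/(n\pi)$ is $-$ for large even $n$ and $+$ for large odd $n$. Thus the model chatters from the left at $b$. □
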